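\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{On the cardinality constrained matroid intersection polytope: a dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given two matroids and an increasing sequence $c$ of integers, we study the convex hull of the common independent sets whose cardinalities belong to $c$. Maurras and Stephan described this polytope for one matroid and asked whether, for two matroids, it suffices to combine the two descriptions. Fujishige and Ma{\ss}berg showed that it does not. We determine what is needed instead. We introduce \emph{weight induced forbidden set inequalities} and show that weights with at most exponential denominators always give a complete linear description. Our main result is a dichotomy governed by one configuration of closed sets, called a crossing. If neither matroid has a crossing, as is the case for laminar matroids, then small integral weights suffice. On the other hand, every matroid with a crossing generates, together with partition matroids, a universal family: every pointed rational cone occurs as a normal cone, in a dimension linear in its encoding length. In particular, exponential denominators and exponential facet coefficients are unavoidable. Universality holds already for the rainbow forests of even cardinality in an edge-colored graph. We also prove it for the matchings of even cardinality in a graph, and we obtain facets with exponential coefficients for the dominant of the perfect matching polytope. For matroids without crossings, we reduce the separation problem to submodular function minimization.
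\end{abstract}

\section{Introduction}

Let $M$ be a matroid on a set $E$ of $n$ elements, with rank function $r$. All matroids other than contractions are assumed to be loopless. We write $M|U$ for the restriction to $U$ and $M/T$ for the contraction of $T$. A set is \emph{closed} if adding any further element raises its rank, and a nonempty set $U$ is \emph{inseparable} if $M|U$ is connected. The incidence vector of $F$ is $\chi^F$, we put $\one:=\chi^E$ and $x(F):=\sum_{e\in F}x_e$, and $wx$ denotes the scalar product.

The convex hull $P(M)$ of the incidence vectors of the independent sets is given by $x\ge 0$ and the rank inequalities $x(F)\le r(F)$. The rank inequalities that define facets are those of the closed inseparable sets~\cite{Edmonds71}. The face $B(M)$ of $P(M)$ on which $x(E)=r(E)$ is the \emph{basis polytope}. If $M$ is connected, the facets of $B(M)$ are defined by the rank inequalities of those nonempty $T\subsetneq E$ for which $M|T$ and $M/T$ are connected; see~\cite{FeSt}.

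Now let $M_1,M_2$ be matroids on $E$ with rank functions $r_1,r_2$. Let $\I$ be the family of their common independent sets and $P:=\mbox{conv}\{\chi^I: I\in\I\}$. Edmonds~\cite{Edmonds70} proved that $P=P(M_1)\cap P(M_2)$. A \emph{cardinality sequence} is a sequence $c=(c_1,\dots,c_m)$ of integers with $0\le c_1<\dots<c_m\le\max\{|I|:I\in\I\}$. The subject of this paper is the \emph{cardinality constrained matroid intersection polytope}
\[
P^c:=\mbox{conv}\{\chi^I : I\in\I,\ |I|\in\{c_1,\dots,c_m\}\}.
\]
We use the same notation when $\I$ is the family of matchings of a graph. In both cases one can optimize over $P^c$ in polynomial time.

If all subsets of $E$ are independent, $P^c$ was described by Maurras~\cite{Maurras}, Camion and Maurras~\cite{CM}, and Gr\"otschel~\cite{Groetschel}. Maurras and Stephan~\cite{MS} treated a single matroid. They showed that it suffices to add to $P(M)$ the bounds $c_1\le x(E)\le c_m$ and the \emph{rank induced forbidden set inequalities}
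\begin{equation}\label{RFS}
(c_{p+1}-r(F))\,x(F)-(r(F)-c_p)\,x(E\setminus F)\le c_p(c_{p+1}-r(F)),
\end{equation}
where $c_p<r(F)<c_{p+1}$. They closed with the question whether Edmonds' intersection theorem survives cardinality constraints. Maurras, Spiegelberg, and Stephan~\cite{MSS} extended the description to polymatroids and conjectured a positive answer. Fujishige and Ma{\ss}berg~\cite{FM} disproved the conjecture and found the missing inequalities for bipartite matchings. We are not aware of earlier work that determines what is missing for two matroids in general, or for nonbipartite matchings.

Our inequalities are indexed by weight vectors in place of sets. For $w\in\R^E$ put
\[
\varphi(w):=\max\{w(I):I\in\I\},\qquad \rho(w):=\varphi(w+\one)-\varphi(w),
\]
and consider the system
\begin{gather}
(c_{p+1}-c_p)\,wx+(c_{p+1}-\rho(w))\,(x(E)-c_p)\le (c_{p+1}-c_p)\,\varphi(w)\nonumber\\
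\mbox{for all $w$ and $p$ with } c_p<\rho(w)<c_{p+1},\label{WFS}\\
c_1\le x(E)\le c_m,\label{bounds}\\
x\ge 0,\qquad x(F)\le r_i(F)\quad\mbox{for all }F\subseteq E,\ i=1,2.\label{rank}
\end{gather}
We call \eqref{WFS} the \emph{weight induced forbidden set inequalities}. For a single matroid and $w=-\chi^{E\setminus F}$ we have $\varphi(w)=0$ and $\rho(w)=r(F)$, and we recover~\eqref{RFS}. The inequalities \eqref{WFS} are disjunctive cuts in the sense of Balas~\cite{Balas}. To check their validity, write $k=c_p$, $l=c_{p+1}$, and let $I\in\I$. If $|I|\le k$, the inequality follows from $w(I)\le\varphi(w)$. If $|I|\ge l$, we use $w(I)\le\varphi(w)+\rho(w)-|I|$. The left hand side minus the right hand side is then at most
\[
(l-k)(\rho(w)-|I|)+(l-\rho(w))(|I|-k)=(\rho(w)-k)(l-|I|)\le 0 .
\]

If all real weights are admitted, the completeness of \eqref{WFS}--\eqref{rank} follows from linear programming duality. The real question is which weights are needed, and the answer depends on the following notion. Two subsets $S,T$ of $U$ \emph{cross in $U$} if $S\cap T$, $S\setminus T$, $T\setminus S$, and $U\setminus(S\cup T)$ are all nonempty. A \emph{crossing} of a matroid $M$ is a triple $(S,T,U)$ such that
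\begin{enumerate}
\item[(i)] $U$ is inseparable, and $S$ and $T$ cross in $U$;
\item[(ii)] $S$ is inseparable and closed in $M|U$;
\item[(iii)] $T$ is inseparable and $(M|U)/T$ is connected.
\end{enumerate}
Thus $S$ defines a facet of $P(M|U)$ and $T$ defines a facet of $B(M|U)$. Since $|U\setminus T|\ge2$, condition (iii) implies that $T$ is closed in $M|U$ as well. A matroid without a crossing is \emph{uncrossed}. For instance, \emph{laminar matroids}, which are defined by upper bounds on the members of a laminar family, are uncrossed. So is the graphic matroid of $K_4$ minus an edge, which is not laminar. In $K_4$ itself, any two triangles give a crossing.

Our main result is the following dichotomy. If $M_1$ and $M_2$ are uncrossed, then the weights $w\in\{-1,0,\dots,2n\}^E$ suffice to describe $P^c$, for every $c$ (Theorem~\ref{T:description}). If $M$ is any matroid with a crossing, then intersections of direct sums of restrictions of $M$ and of rank one matroids are \emph{universal}: every cone $\{z\ge0:Az=0\}$ with $A$ integral occurs as a normal cone of one of their polytopes $P^c$, on a ground set of size linear in the encoding length of $A$, and $z$ can be read off from the coefficients of the inequalities (Theorem~\ref{T:universal}). Listing the facets of these polytopes therefore includes listing the extreme rays of an arbitrary pointed rational cone. For a class of matroids closed under the usual operations, the denominators required in \eqref{WFS} are either $1$ or exponential in $n$ (Corollary~\ref{C:dichotomy}). For graphic matroids, and also for matchings, universality is caused already by the condition that the cardinality be even.

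Facets with many different coefficients are known for some other tractable problems. Cunningham and Green-Kr\'otki~\cite{CG} found, for every $j$, a facet of the dominant of a perfect matching polytope with $1,\dots,j$ among its coefficients. N\"agele, N\"obel, and Zenklusen~\cite{NNZ} proved that coefficients of linear size are needed for the bipartite perfect matchings with an odd number of red edges. In our setting the constraint concerns only the total cardinality, and the coefficients are exponential. The idea of simulating linear equations by gadgets for elementary additions is standard; see Itai~\cite{Itai} and De Loera and Onn~\cite{DO}. Here it is carried out in the space of inequalities.

In Section 2 we first derive the linear descriptions. We then construct facets for two matroids and for matchings, and finally we turn to the separation problem. Section 3 contains some open questions.

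\section{Polyhedral analysis of $P^c$}

For every integer $k$, we have $P^{(k)}=\{x\in P: x(E)=k\}$. For two matroids this follows from Edmonds' theorem, applied to their $k$-truncations. For matchings it holds because the cardinalities of adjacent vertices of $P$ differ by at most one~\cite{Chvatal}.

The \emph{normal cone} $\N_Q(a)$ of a polytope $Q$ at $a\in Q$ consists of the vectors $w$ for which $a$ maximizes $wx$ over $Q$. It is generated by the left hand sides of the inequalities that are tight at $a$, in any linear description of $Q$. We abbreviate $\N_P$ to $\N$ and $\N_{P(M_i)}$ to $\N_i$. By Edmonds' theorem,
\begin{equation}\label{sum}
\N(a)=\N_1(a)+\N_2(a).
\end{equation}

Write $\{u>\theta\}$ for $\{e\in E:u_e>\theta\}$. By the greedy algorithm, the maximum of $ux$ over $P(M)$ is $\int_0^\infty r(\{u>\theta\})\,d\theta$. For $M=M_i$ we denote it by $\varphi_i(u)$. Call $X$ \emph{$a$-tight} if $a(X)=r(X)$. The formula shows that $u\in\N_{P(M)}(a)$ if and only if
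\begin{equation}\label{greedy}
\{u>\theta\}\mbox{ is $a$-tight for all }\theta\ge0,\quad\mbox{and}\quad a_e=0\mbox{ whenever }u_e<0.
\end{equation}

Given $x\in Q$ and $0<t<1$, a \emph{decomposition of $x$ in $Q$} is a pair $(a,b)\in Q\times Q$ with $(1-t)a+tb=x$. By linear programming duality, it maximizes $db$ among all decompositions if and only if $(0,d)\in\N_Q(a)\times\N_Q(b)+((1-t)y,ty)$ for some $y$. Eliminating $y$, this condition becomes
\begin{equation}\label{opt}
d\in\N_Q(b)-\N_Q(a).
\end{equation}
Finally, for $a,b\in P$ we define the cone
\[
C(a,b):=\{(w,s)\in\R^E\times\R:\ w\in\N(a),\ w+s\one\in\N(b)\}.
\]

\subsection{A complete linear description}

\begin{Lemma}\label{L:cut}
Let $k<l$ be consecutive members of $c$, and let $x\in P$ satisfy $x(E)=(1-t)k+tl$ with $0<t<1$. Let $(a,b)$ be a decomposition of $x$ in $P$ that maximizes $b(E)$. Then there is some $w$ with $(w,1)\in C(a,b)$. If $b(E)\ge l$, then $x\in P^c$. If $b(E)<l$, then every such $w$ satisfies $k<\rho(w)<l$, and $x$ violates its inequality~\eqref{WFS}.
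\end{Lemma}

\begin{proof}
The existence of $w$ is \eqref{opt} with $d=\one$. If $b(E)\ge l$, some convex combination $(\bar a,\bar b)$ of the decompositions $(a,b)$ and $(x,x)$ has $\bar b(E)=l$, and hence $\bar a(E)=k$. So $x\in P^c$.

Let $b(E)<l$, and thus $a(E)>k$. We have $\varphi(w)=wa\ge wb$ and $\varphi(w+\one)=wb+b(E)\ge wa+a(E)$. Hence $k<a(E)\le\rho(w)\le b(E)<l$. Moreover,
\[
wx=(1-t)\varphi(w)+t\bigl(\varphi(w+\one)-b(E)\bigr)>\varphi(w)-t\,(l-\rho(w)).
\]
Since $t=(x(E)-k)/(l-k)$, this says that \eqref{WFS} is violated.
\end{proof}

It remains to find a simple $w$ with $(w,1)\in C(a,b)$. We first distribute $w$ and $w+\one$ among the two matroids in a monotone way. Monotonicity of this kind is familiar from Frank's weight splitting algorithm~\cite{Frank}, and inequality \eqref{transl} below is the translation submodularity of discrete convex analysis~\cite{Murota}.

\begin{Lemma}\label{L:monotone}
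If $(w,1)\in C(a,b)$, then there are $u_i\in\N_i(a)$ and $u_i'\in\N_i(b)$ with $u_1+u_2=w$, $u_1'+u_2'=w+\one$, and $u_i\le u_i'$ for $i=1,2$.
\end{Lemma}

\begin{proof}
Let $\vee$ and $\wedge$ denote the componentwise maximum and minimum. For $y,y'\in\R^E$ and $\lambda\ge0$,
\begin{equation}\label{transl}
\varphi_i(y\vee(y'-\lambda\one))+\varphi_i((y+\lambda\one)\wedge y')\le\varphi_i(y)+\varphi_i(y').
\end{equation}
Indeed, with $X_\theta=\{y>\theta\}$ and $X'_\theta=\{y'>\theta\}$, the left hand side is at most
\[
\int_0^\infty\bigl(r_i(X_\theta\cup X'_{\theta+\lambda})+r_i(X_\theta\cap X'_{\theta+\lambda})\bigr)d\theta+\int_0^\lambda r_i(X'_\theta)\,d\theta,
\]
and \eqref{transl} follows from the submodularity of $r_i$.

Every splitting $w=u_1+u_2$ satisfies $\varphi_1(u_1)+\varphi_2(u_2)\ge wa$, with equality exactly when $u_i\in\N_i(a)$ for $i=1,2$. In that case we call it optimal. The same applies to $w+\one$ and $b$. By \eqref{sum}, there are optimal splittings $w=u_1+u_2$ and $w+\one=u_1'+u_2'$. Replace them by
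\[
w=(u_1\wedge u_1')+(u_2\vee(u_2'-\one)),\qquad w+\one=(u_1\vee u_1')+((u_2+\one)\wedge u_2').
\]
Apply \eqref{transl} with $\lambda=0$ for $i=1$ and with $\lambda=1$ for $i=2$. The sum of the four values does not increase, so both new splittings are optimal.

This operation replaces each entry $d_e$ of $d:=u_1'-u_1$ by $|d_e|$. With the roles of the matroids exchanged, it replaces $d_e$ by $1-|1-d_e|$. If all entries lie in $[0,D]$, then after the second operation followed by the first they lie in $[0,\max\{1,D-2\}]$. After finitely many steps we therefore have $0\le d\le\one$. Since $u_2'-u_2=\one-d$, the lemma follows.
\end{proof}

The next lemma is the only place where the absence of crossings is used.

\begin{Lemma}\label{L:round}
Let $M$ be uncrossed, $Q=P(M)$, and $a,b\in Q$. Let $u\in\N_Q(a)$ and $u'\in\N_Q(b)$ with $u\le u'$, and let $F=\{u'-u>\theta\}$ for some $\theta\ge0$. Then there is an integral vector $\bar u$ with $-\chi^F\le\bar u\le n\one$ such that $\bar u\in\N_Q(a)$ and $\bar u+\chi^F\in\N_Q(b)$.
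\end{Lemma}

\begin{proof}
Since the rank is additive over components, every union of components of a tight set is tight. Let $U$ be a component of the restriction of $M$ to $\{u'>0\}$. By \eqref{greedy}, $U$ is $b$-tight. We first work within $U$.

\emph{Step 1: representing $u$.} Each set $X=\{u>\theta'\}$ with $\theta'\ge0$ is $a$-tight and contained in $\{u'>0\}$. Thus $X\cap U$ is a union of components of $X$ and is $a$-tight. The sets $X\cap U$ form a chain, and on $U$ the vector $u\vee0$ is a nonnegative combination of their incidence vectors. Replace each of these sets by its closure in $M|U$. The closure is again $a$-tight, and $a$ vanishes on the added elements. Then split each closure into its components. We obtain a vector
\[
y=\sum_{S\in\mathcal S}\sigma_S\chi^S,\qquad\sigma_S>0,
\]
where $\mathcal S$ is a laminar family of distinct $a$-tight sets that are inseparable and closed in $M|U$. For $e\in U$ we have $y_e\ge u_e$, and $y_e>u_e$ implies $a_e=0$.

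\emph{Step 2: representing $u'$.} In the same way, the sets $\{u'>\theta'\}\cap U$ with $\theta'\ge0$ are $b$-tight. Hence the restriction of $b$ to $U$ maximizes $u'$ over $B(M|U)$. On $U$ we can therefore write
\[
u'=\gamma\chi^U+\sum_{T\in\mathcal T}\tau_T\chi^T,\qquad\gamma\in\R,\ \tau_T>0,
\]
where each $T\in\mathcal T$ is $b$-tight and defines a facet of $B(M|U)$.

\emph{Step 3: rounding.} Two members of $\mathcal S$ do not cross in $U$. A member of $\mathcal S$ and a member of $\mathcal T$ do not cross, because $M$ is uncrossed. Two crossing members of $\mathcal T$ would both be inseparable and closed in $M|U$, and would also give a crossing. So $\mathcal S$ and $\mathcal T$ together form a cross-free family, in which a set may be listed twice.

Such a family has a tree representation (Edmonds and Giles~\cite{EG}). That is, there are a directed tree with one arc for each member, and a map $\pi$ from $U$ to its nodes, such that each member $X$ consists of the elements mapped to the head side of its arc. For a node $v$, let $[v,X]$ be $1$ if $v$ lies on that side, and $0$ otherwise. Put
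\[
D(v):=\gamma+\sum_{T\in\mathcal T}\tau_T[v,T]-\sum_{S\in\mathcal S}\sigma_S[v,S].
\]
Then $D(\pi(e))=u'_e-y_e$. From tail to head, $D$ increases along the arcs of $\mathcal T$ and decreases along those of $\mathcal S$. Let $\bar D(v)=1$ if $D(v)>\theta$, and $\bar D(v)=0$ otherwise. Then $\bar D$ increases by some $\bar\tau_T\in\{0,1\}$ along the arc of $T$, and decreases by some $\bar\sigma_S\in\{0,1\}$ along the arc of $S$. A function on a tree is determined by its increments up to a constant. Hence, with $F_U:=\{e\in U:u'_e-y_e>\theta\}$ and $\bar u_U:=\sum_S\bar\sigma_S\chi^S$, there is some $\bar\gamma$ with
\begin{equation}\label{rounded}
\bar u_U+\chi^{F_U}=\bar\gamma\chi^U+\sum_{T\in\mathcal T}\bar\tau_T\chi^T .
\end{equation}
We have $\bar u_U\in\N_Q(a)$, and $0\le\bar u_U\le n\chi^U$ because $\mathcal S$ is laminar. The vector \eqref{rounded} is nonnegative and vanishes outside $U$, so its maximum over $Q$ is attained at a basis of $U$. This maximum is at most $\bar\gamma r(U)+\sum_T\bar\tau_Tr(T)$, which is the value at $b$. Thus $\bar u_U+\chi^{F_U}\in\N_Q(b)$.

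\emph{Step 4: summing up.} Let $F'$ be the union of the sets $F_U$ over all components $U$. Then $F'\subseteq F$. If $e\in F\setminus F'$, then either $e$ lies in some $U$ and $y_e>u_e$, or $u_e<u'_e\le0$. In both cases $a_e=0$. Hence $\bar u:=\sum_U\bar u_U-\chi^{F\setminus F'}$ has the required properties.
\end{proof}

\begin{Theorem}\label{T:description}
Let $M_1,M_2$ be matroids on $n$ elements and $c$ a cardinality sequence.
\begin{enumerate}
\item[(a)] $P^c$ is completely described by \eqref{WFS}--\eqref{rank}. It suffices to take the weights $w$ for which $qw$ is integral and $\|qw\|_\infty\le2\cdot7^n$, for some positive integer $q\le7^n$.
\item[(b)] If $M_1$ and $M_2$ are uncrossed, it suffices to take $w\in\{-1,0,\dots,2n\}^E$.
\end{enumerate}
\end{Theorem}

\begin{proof}
All inequalities are valid. Let $x\notin P^c$ satisfy \eqref{bounds} and \eqref{rank}. Then $x\in P$, and $x(E)$ lies strictly between two consecutive members of $c$. Take $a,b$ from Lemma~\ref{L:cut} and $u_i,u_i'$ from Lemma~\ref{L:monotone}. By Lemma~\ref{L:cut}, we only need some $\bar w$ of the stated form with $(\bar w,1)\in C(a,b)$.

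(a) Consider the following system in $4n$ unknowns $\bar u_1,\bar u_2,\bar u_1',\bar u_2'$. It contains the $n$ equations $\bar u_1'+\bar u_2'-\bar u_1-\bar u_2=\one$. For each of the four vectors $\bar u$, it also contains all inequalities of the forms $\bar u_e\le\bar u_f$, $\bar u_e\le0$, and $\bar u_e\ge0$ that hold for the corresponding given vector. By \eqref{greedy}, every solution has $\bar u_i\in\N_i(a)$ and $\bar u_i'\in\N_i(b)$. The solution set is nonempty and contains no line, so it has a vertex. The determinants in Cramer's rule for this vertex have entries $0,\pm1$. At most $n$ of their $4n$ rows have up to five nonzero entries, and the others have at most two. By Hadamard's inequality, they are at most $5^{n/2}2^{3n/2}<7^n$ in absolute value. Take $\bar w=\bar u_1+\bar u_2$ at this vertex.

(b) Let $d=u_1'-u_1$, so that $u_2'-u_2=\one-d$. Choose $\theta\in(0,1)$ different from all entries of $d$, and put $F=\{d>\theta\}$. Then $E\setminus F=\{\one-d>1-\theta\}$. Lemma~\ref{L:round} gives integral vectors $\bar u_i\in\N_i(a)$ with $\bar u_1+\chi^F\in\N_1(b)$ and $\bar u_2+\chi^{E\setminus F}\in\N_2(b)$. Their sum $\bar w$ satisfies $(\bar w,1)\in C(a,b)$ and $-\one\le\bar w\le2n\one$.
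\end{proof}

Multiplying \eqref{WFS} by $q$, we see that $P^c$ always has a description whose left hand sides have integral coefficients of absolute value at most $3n7^n$.

\subsection{Facets}

For an integral matrix $A$ with $\nu$ columns, put $K(A):=\{z\in\R^\nu:z\ge0,\ Az=0\}$. Every pointed rational polyhedral cone is linearly isomorphic to a cone of this form. Let $\langle A\rangle$ be the number of rows and columns of $A$ plus the total binary length of its nonzero entries.

We say that $\I$ \emph{realizes $A$ at $(k,l)$}, where $k<l$ are integers, if there are points $a\in P^{(k)}$, $b\in P^{(l)}$ and elements $o,o_1,\dots,o_\nu\in E$ such that
\begin{itemize}
\item $(w,s)\mapsto(-w_{o_1},\dots,-w_{o_\nu})$ is a bijection from $C(a,b)$ onto $K(A)$, and
\item every $(w,s)\in C(a,b)$ satisfies $w_o=0$ and $-w_{o_i}\le s$ for all $i$.
\end{itemize}
The following lemma explains what this means for the facets of $P^c$. It applies both to two matroids and to matchings.

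\begin{Lemma}\label{L:normal}
Let $\I$ realize $A$ at $(k,l)$, let $x^*=(a+b)/2$, and let $c$ be any cardinality sequence in which $k$ and $l$ are consecutive. Then $P^c$ is full-dimensional, and
\[
g\mapsto(g_o-g_{o_1},\dots,g_o-g_{o_\nu})
\]
is a linear isomorphism from the normal cone of $P^c$ at $x^*$ onto $K(A)$. In particular, it matches the facets of $P^c$ through $x^*$ with the extreme rays of $K(A)$.
\end{Lemma}

\begin{proof}
We claim that the normal cone is the image of $C(a,b)$ under
\begin{equation}\label{image}
(w,s)\mapsto g=w+\frac{wa-wb}{l-k}\,\one .
\end{equation}
If $x^*$ maximizes $gx$ over $P^c$, then so do $a$ and $b$. In particular they are optimal over $P^{(k)}$ and $P^{(l)}$, respectively. Hence $g-\lambda\one\in\N(a)$ and $g-\mu\one\in\N(b)$ for some $\lambda,\mu$. So $(w,s):=(g-\lambda\one,\lambda-\mu)\in C(a,b)$, and $ga=gb$ gives~\eqref{image}.

Conversely, let $g$ be given by \eqref{image}. Then $ga=gb=:g_0$, and $gx\le g_0$ holds on $P^{(k)}$ and $P^{(l)}$. Suppose that $gy>g_0$ for some $y\in P$ with $y(E)>l$. The segment from $a$ to $y$ then meets $P^{(l)}$ in a point violating $gx\le g_0$, a contradiction. If $y(E)<k$, use the segment from $b$ to $y$. This proves the claim.

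Since $g_o-g_{o_i}=-w_{o_i}$, the surjection \eqref{image} followed by the map of the lemma is a bijection onto $K(A)$. So both maps are bijections. Finally, $K(A)$ contains no line. Thus the normal cone contains no line, and $P^c$ is full-dimensional.
\end{proof}

An \emph{addition system} consists of nonnegative variables $z_v$, $v\in V$, a distinguished index $*\in V$, and a list of $\kappa$ equations $z_h=z_i+z_j$, such that every solution satisfies $z_v\le z_*$ for all $v$. The indices $h,i,j$ of an equation need not be distinct.

\begin{Lemma}\label{L:addition}
For every integral matrix $A$ with $\nu$ columns, there is an addition system with $\{1,\dots,\nu\}\subseteq V$ and $|V|+\kappa=O(\langle A\rangle)$ whose solution set projects bijectively onto $K(A)$. Integral points of $K(A)$ correspond to integral solutions.
\end{Lemma}

\begin{proof}
Introduce $z_0$ with $z_0=z_0+z_0$, so that $z_0=0$. Write each row of $Az=0$ as an equation between two sums with nonnegative coefficients. Compute both sums by doublings and additions, with a new variable for each intermediate result and with $z_0$ for an empty sum. If the results are $z_h$ and $z_i$, add the equation $z_h=z_i+z_0$. Finally, compute $z_*$ as the sum of all variables introduced so far. The partial sums used in this last step are also at most $z_*$.
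\end{proof}

We now show that a crossing can add two numbers.

\begin{Theorem}\label{T:universal}
Let $(S,T,U)$ be a crossing of a fixed matroid $M$. For every integral matrix $A$ there are matroids $M_1,M_2$ on $O(\langle A\rangle)$ elements whose common independent sets realize $A$ at some $(k,l)$. Here $M_1$ is a direct sum of copies of $M|U$ and of matroids of rank one, and $M_2$ is a direct sum of matroids of rank one. If some basis of $U$ contains both a basis of $S$ and a basis of $T$, one can take $l=k+2$.
\end{Theorem}

\begin{proof}
Take the addition system of Lemma~\ref{L:addition}. Let $B_S$ and $B_T$ be bases of $U$ that contain a basis of $S$ and of $T$, respectively. Choose $B_S=B_T$ if this is possible.

\emph{The matroids.} We call a summand of rank one a \emph{class}.
\begin{enumerate}
\item For each $v\in V$, create elements $e_v,e_v^1,e_v^2$. For $i=1,2$, create a class $C_v^i$ of $M_i$ containing $e_v$ and $e_v^i$.
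\item For each equation $z_h=z_i+z_j$, add a copy of $M|U$ as a summand of $M_1$. In this copy, give an element $e$ the label
\[
v(e)=\begin{cases} i&\mbox{if }e\in S\cap T,\\ j&\mbox{if }e\in U\setminus(S\cup T),\\ h&\mbox{if }e\in S\setminus T.\end{cases}
\]
The elements of $T\setminus S$ get no label.
\item Add each labeled element $e\notin B_S\cup B_T$ to $C^2_{v(e)}$.
\item For each labeled element $e\in B_S\cup B_T$, create elements $e',e''$ and a class $C_e=\{e,e',e''\}$ of $M_2$. Add $e'$ to $C^1_{v(e)}$.
\item Let $E'$ be the set of elements created so far, and let $E=E'\cup\{f_0,f_1\}$ with two new elements.
\end{enumerate}
An element that has not been placed in a summand of $M_i$ forms a class of $M_i$ by itself. Each $P(M_i)$ is the product of the polytopes of its summands. A class $C$ contributes the constraints $x(C)\le1$ and nonnegativity.

\emph{The points $a$ and $b$.} Fix $0<\eta<1/(2|V|)$, and then let $\eps>0$ be sufficiently small. Choose $\bar a$ in the relative interior of the facet $x(S)=r(S)$ of $P(M|U)$, and $\bar b$ in the relative interior of the facet $x(T)=r(T)$ of $B(M|U)$, such that
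\[
\|\bar a-\chi^{B_S}\|_\infty\le\eps,\qquad\|\bar b-\chi^{B_T}\|_\infty\le\eps .
\]
The normal cone of $P(M|U)$ at $\bar a$ is generated by $\chi^S$. The point $\bar b$ is in the relative interior of a face of codimension two, which lies in the facets of $T$ and $U$. So the normal cone at $\bar b$ is generated by $\chi^T$ and $\chi^U$. Each of $S$, $T$, $U\setminus S$, $U\setminus T$ has at least two elements. Hence neither cone contains a unit vector or its negative, and all entries of $\bar a$ and $\bar b$ lie strictly between $0$ and $1$. Choose $0<\delta<\eps$ such that all these entries are less than $1-\delta$.

On each copy of $U$ put $a=\bar a$ and $b=\bar b$. On the rest of $E'$ use the following values.
\[
\begin{array}{c|c|c}
\mbox{element}&a&b\\\hline
e_v&1-\eta&1-\eta\\
e'&\delta&\delta\\
e''&0&\mbox{such that }b(C_e)=1\\
e_v^1&0&\mbox{such that }b(C_v^1)=1\\
e_v^2&0\mbox{ if }v\ne*,\quad\delta\mbox{ if }v=*&\mbox{such that }b(C_v^2)=1
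\end{array}
\]
The elements of $C_v^i$ other than $e_v$ and $e_v^i$ have values at most $\eps$ in both $a$ and $b$. Hence $a(C_v^i)<1$, and the $b$-value of $e_v^i$ is $\eta-O(\eps)\in(0,1)$. Also $a(C_e)<1$, and the $b$-value of $e''$ lies in $(0,1)$. It is within $2\eps$ of $0$ if $e\in B_T$, and within $2\eps$ of $1$ otherwise.

Let $\beta$ be the number of labeled elements of $B_S\setminus B_T$ in one copy, and put
\[
k:=|V|+\kappa\,r(U),\qquad l:=k+2+\kappa\beta .
\]
Then $a(E')=k-\eta|V|+O(\eps)$ and $b(E')=l-2+\eta|V|+O(\eps)$. We may therefore set
\begin{equation}\label{fill}
\begin{array}{ll}
a_{f_0}=0,&\quad b_{f_0}=l-1-b(E')\in(0,1),\\
a_{f_1}=k-a(E')\in(0,1),&\quad b_{f_1}=1.
\end{array}
\end{equation}
Now $a\in P^{(k)}$ and $b\in P^{(l)}$. If $B_S=B_T$, then $l=k+2$.

\emph{The cone $C(a,b)$.} Let $Z=\{e\in E:a_e=0\}$. At $a$ no class constraint is tight. So $w\in\N(a)$ if and only if $w$ equals some constant $\sigma\ge0$ on the set $S$ of each copy, $w\le0$ on $Z$, and $w=0$ elsewhere. At $b$ no nonnegativity constraint is tight. So $w+s\one\in\N(b)$ if and only if
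\begin{equation}\label{dual}
w+s\one=\sum_{\rm copies}(\tau\chi^T+\gamma\chi^U)+\sum_{v\in V}\bigl(y_v\chi^{C_v^1}+z_v\chi^{C_v^2}\bigr)+\sum_e\zeta_e\chi^{C_e}+\psi\chi^{\{f_1\}}
\end{equation}
with nonnegative multipliers. Here $\sigma,\tau,\gamma$ depend on the copy.

Compare the two conditions on $E\setminus Z$. The elements $e_v$, $e_*^2$, $e'$, and $f_1$ give, in this order,
\[
y_v=s-z_v,\qquad z_*=s,\qquad\zeta_e=z_{v(e)},\qquad\psi=s .
\]
Thus every labeled element $e$ receives $z_{v(e)}$ from its class in $M_2$. The four parts of the copy belonging to $z_h=z_i+z_j$ give
\[
\begin{array}{lrcl}
T\setminus S:&s&=&\tau+\gamma,\\
S\cap T:&\sigma+s&=&\tau+\gamma+z_i,\\
U\setminus(S\cup T):&s&=&\gamma+z_j,\\
S\setminus T:&\sigma+s&=&\gamma+z_h.
\end{array}
\]
These equations are equivalent to
\[
\sigma=z_i,\qquad\tau=z_j,\qquad\gamma=s-z_j,\qquad z_h=z_i+z_j .
\]
Hence $z$ solves the addition system and determines $(w,s)$. Moreover, $w_{f_1}=0$, and the entry of $w$ at $e_v^1$ is $y_v-s=-z_v$.

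Conversely, let $z$ solve the addition system. Put $s=z_*$, define the multipliers by the formulas above, and define $w$ by \eqref{dual}. All multipliers lie in $[0,s]$, and $w$ has the required values on $E\setminus Z$. An element of $Z$ occurs in at most one term on the right hand side of \eqref{dual}, so $w\le0$ on $Z$. Thus $(w,s)\in C(a,b)$. This shows that $\I$ realizes $A$ with $o=f_1$ and $o_i=e_i^1$.
\end{proof}

\begin{Corollary}[Dichotomy]\label{C:dichotomy}
Let $\mathcal M$ be a class of matroids that contains the matroids of rank one and is closed under isomorphisms, restrictions, and direct sums.
\begin{enumerate}
\item[(a)] If all members of $\mathcal M$ are uncrossed, then for all $M_1,M_2\in\mathcal M$ on a common ground set and all $c$, the polytope $P^c$ is described by \eqref{WFS}--\eqref{rank} with integral weights.
\item[(b)] Otherwise, every integral matrix $A$ is realized by two members of $\mathcal M$ on $O(\langle A\rangle)$ elements. For pairs on at most $n$ elements, the worst-case size of the denominators needed in \eqref{WFS}, and that of the coefficients needed in an integral description of $P^c$, are both $2^{\Theta(n)}$.
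\end{enumerate}
If $\mathcal M$ is also closed under truncations, then (a) applies if and only if all members of $\mathcal M$ are laminar.
\end{Corollary}

\begin{proof}
Part (a) and the upper bounds in (b) follow from Theorem~\ref{T:description}. The realization in (b) is Theorem~\ref{T:universal}. For the lower bounds, realize the equation $z_2=2^jz_1$ on $O(j)$ elements, and let $c=(k,l)$. By Lemma~\ref{L:normal}, $x^*$ lies on a unique facet $gx\le g_0$, and $g_o-g_{o_2}=2^j(g_o-g_{o_1})\ne0$. If $g$ is integral, then $\|g\|_\infty\ge2^{j-1}$.

This facet contains $a$ and $b$, so it is not defined by \eqref{bounds}. It is not defined by \eqref{rank} either, since this would give $(g,0)\in C(a,b)$ and hence $g=0$. If the inequality \eqref{WFS} of $w$ defines it, then tightness at $a$ and $b$ means that $(w,1)\in C(a,b)$. Consequently $0<-w_{o_1}\le2^{-j}$, which requires a denominator of at least $2^j$.

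We turn to the last statement. A restriction of a laminar matroid is laminar. By total unimodularity, its polytope is described by $0\le x\le\one$ and the defining upper bounds. So each closed inseparable set is a singleton or a member of the defining family, and no two of them cross. Thus laminar matroids are uncrossed.

If $M\in\mathcal M$ is not laminar, its closed inseparable sets do not form a laminar family. Take two of them, $S$ and $T$, with $S\cap T$, $S\setminus T$, $T\setminus S$ nonempty. Add a coloop $f$ to $M|(S\cup T)$ and truncate to rank $r(S\cup T)$. This gives a matroid $M'\in\mathcal M$ on $U=S\cup T\cup\{f\}$. Since $r(S),r(T)<r(S\cup T)$, the sets $S$ and $T$ are closed and inseparable in $M'$. Each basis of $S\cup T$ forms a circuit with $f$, so $M'$ is connected. Likewise, each basis of the loopless matroid $(M|(S\cup T))/T$ forms a circuit of $M'/T$ with $f$, so $M'/T$ is connected. Hence $(S,T,U)$ is a crossing of $M'$.
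\end{proof}

A forest in an edge-colored graph is \emph{rainbow} if its edges have distinct colors.

\begin{Corollary}\label{C:rainbow}
For every integral matrix $A$, there is an edge-colored planar multigraph with $O(\langle A\rangle)$ edges whose rainbow forests realize $A$ at $(k,k+2)$. The parity of $k$ can be prescribed. Hence Lemma~\ref{L:normal} applies to the convex hull of the rainbow forests of even cardinality, and likewise for odd cardinality.
\end{Corollary}

\begin{proof}
Use the graphic matroid of $K_4$ with $S=\{12,13,23\}$, $T=\{12,14,24\}$, and $B_S=B_T=\{12,13,14\}$. Then $M_1$ is the graphic matroid of a disjoint union of copies of $K_4$ and of bundles of parallel edges. The classes of $M_2$ are the colors. Since $k=|V|+3\kappa$, repeating an equation changes the parity of $k$.
\end{proof}

\subsection{Facets for matchings}

In this subsection, $\I$ is the family of matchings of a graph $G$. We write $E[X]$ for the set of edges with both ends in the node set $X$. By Pulleyblank and Edmonds~\cite{PE}, $P$ is described by nonnegativity, the degree constraints, and the inequalities
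\begin{equation}\label{blossom}
x(E[X])\le(|X|-1)/2
\end{equation}
for the odd sets $X$ with $|X|\ge3$ that induce a 2-connected subgraph. The role of the crossing is now played by a pentagon.

\begin{Theorem}\label{T:matching}
For every integral matrix $A$, there is a simple graph with $O(\langle A\rangle)$ nodes and edges whose matchings realize $A$ at $(k,k+2)$. The parity of $k$ can be prescribed. In particular, the convex hull of the matchings of even cardinality in a graph with $n$ edges can require coefficients of size $2^{\Omega(n)}$.
\end{Theorem}

\begin{proof}
Take the addition system of Lemma~\ref{L:addition}, and put $k=|V|+2\kappa$ and $l=k+2$. The parity of $k$ can be changed by adding a variable $z_v$ with the equation $z_v=z_v+z_v$.

\emph{The graph.} For each $v\in V$, take a path with consecutive edges $e_v^1,e_v,e_v^2$. Let $v^1$ and $v^2$ be the nodes that $e_v$ shares with $e_v^1$ and $e_v^2$, respectively. For each equation $z_h=z_i+z_j$, take a pentagon with consecutive nodes $1,\dots,5$. Join its nodes $1,3,4$ to $h^1,i^1,j^1$, respectively, by three edges called \emph{links}. Also attach a pendant edge to each of $1,3,4$. Let $E'$ be the set of all these edges, and add two isolated edges $f_0,f_1$. Call the nodes $v^1,v^2$ and the nodes $1,3,4$ of the pentagons \emph{active}. Each active node is incident with exactly one pendant edge.

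\emph{The points.} Fix $0<\eta<1/(2k)$, then a sufficiently small $\eps>0$, and then $0<\delta<\eps/(3\kappa)$. Use the following values.
\[
\begin{array}{c|c|c}
\mbox{edge}&a&b\\\hline
e_v&1-\eta&1-\eta\\
12,\ 34&1-\eta&1-3\eps\\
23,\ 45,\ 51&0&2\eps\\
\mbox{links}&\delta&\delta
\end{array}
\]
On the pendant edges of $E'$ let $a=0$, except that $e_*^2$ gets $\delta$. Choose $b$ on these edges so that the degree constraints of the active nodes are tight. This gives $\eta-O(\eps)$ on $e_v^1,e_v^2$, and $\eps-\delta$ on the pendant edges of the pentagons. Then $a(E')=k-\eta k+O(\eps)$ and $b(E')=k+\eta|V|+O(\eps)$. So we can define the values on $f_0,f_1$ by \eqref{fill}, and we obtain $a(E)=k$, $b(E)=l$, and $b>0$. All degree constraints are strict at $a$. At $b$ they are strict except at the active nodes and the ends of $f_1$.

Let $X$ be a set as in \eqref{blossom}. It induces no bridge of $G$, so $E[X]$ consists of pentagon edges and links. The links have total value less than $\eps$ in both $a$ and $b$. Thus $a(E[X])<(1-\eta)(|X|-1)/2+\eps$, and \eqref{blossom} is strict at $a$.

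Every node set $Y$ within a pentagon satisfies $b(E[Y])\le\lfloor|Y|/2\rfloor$, with a slack of at least $\eps$ if $2\le|Y|\le4$. Hence \eqref{blossom} is strict at $b$ if $X$ meets some pentagon in two, three, or four nodes. The set $X$ cannot meet a pentagon in exactly one node, since each pentagon node is incident with at most one link. In the remaining case, $X$ consists of $j$ whole pentagons and $j'$ nodes $v^1$, where $j+j'$ is odd. If $j+j'\ge3$, then $b(E[X])<2j+1\le(|X|-1)/2$. Otherwise $X$ is a single pentagon, and $b(E[X])=2$. We conclude that $a,b\in P$, and that the only inequalities \eqref{blossom} tight at $b$ are those of the pentagons.

\emph{The cone $C(a,b)$.} With $Z=\{e:a_e=0\}$, we have
\begin{equation}\label{Na}
\N(a)=\{w: w\le0,\ w_e=0\mbox{ for }e\notin Z\}.
\end{equation}
The cone $\N(b)$ is generated by the incidence vectors of the stars of the active nodes, of the pentagons, and of $\{f_1\}$. Denote the multipliers of $v^1,v^2$ by $y_v,z_v$, and that of $f_1$ by $\psi$. For a given pentagon, denote its multiplier by $\gamma$ and those of its active nodes by $\zeta_1,\zeta_3,\zeta_4$. For $(w,s)\in C(a,b)$, the edges $e_v$, $e_*^2$, $f_1$ and the links give
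\[
y_v=s-z_v,\quad z_*=s,\quad\psi=s,\quad\zeta_1=z_h,\quad\zeta_3=z_i,\quad\zeta_4=z_j .
\]
The only other edges outside $Z$ are $12$ and $34$. They give $s=\zeta_1+\gamma=\zeta_3+\zeta_4+\gamma$, that is, $\gamma=s-z_h$ and $z_h=z_i+z_j$. So $z$ solves the addition system and determines $(w,s)$. The entries of $w$ at $f_1$ and $e_v^1$ are $0$ and $-z_v$.

Conversely, for a solution $z$ these formulas give multipliers in $[0,s]$. The resulting $w$ vanishes outside $Z$ and is nonpositive on $f_0$ and on the pendant edges. On the edges $23$, $45$, $51$ it equals $-z_j$, $-z_i$, $0$. Thus $(w,s)\in C(a,b)$, and $A$ is realized with $o=f_1$ and $o_i=e_i^1$. The last statement follows from Lemma~\ref{L:normal} with the equation $z_2=2^jz_1$.
\end{proof}

The \emph{dominant} of a polytope $Q\subseteq\R^E$ is $Q+\R^E_+$. The special form of \eqref{Na} lets us strengthen the theorem of Cunningham and Green-Kr\'otki~\cite{CG}: prescribed coefficients occur in a graph whose number of nodes is linear in their binary length.

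\begin{Corollary}
For any positive integers $\alpha_1,\dots,\alpha_\nu$, there is a graph with $O(\sum_i(1+\log\alpha_i))$ nodes such that the dominant of its perfect matching polytope has a facet whose coefficients, scaled to coprime integers, include $\alpha_1,\dots,\alpha_\nu$.
\end{Corollary}

\begin{proof}
Apply the construction above to the equations $z_i=\alpha_iz_{\nu+1}$, $i=1,\dots,\nu$. Then $C(a,b)$ is a ray. It is spanned by an integral pair $(w,s)$ such that $1,\alpha_1,\dots,\alpha_\nu$ are entries of $-w$. If $G$ has $n'$ nodes, add $n'-2l$ new nodes and join each of them to all old nodes. The perfect matching polytope of the new graph projects onto $P^{(l)}$. Lift $b$ to a point of it, and add $1$ on all edges outside $Z$, including the new ones.

The resulting point minimizes $gx$ over the dominant if and only if $g\ge0$, $g$ vanishes outside $Z$, and $b$ minimizes $gx$ over $P^{(l)}$. By \eqref{Na}, this means that $g$ is a nonnegative multiple of $-w$, extended by zeros. The dominant is full-dimensional, so $-w$ is the coefficient vector of a facet.
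\end{proof}

\subsection{Separation problem}

Since one can optimize over $P^c$ in polynomial time, one can also separate in polynomial time by the ellipsoid method. For a single matroid, Maurras and Stephan~\cite{MS} gave a direct reduction to the separation of rank inequalities. For two uncrossed matroids, the problem is again governed by submodular functions.

We may assume that $x$ satisfies \eqref{bounds} and \eqref{rank}, and that $x(E)=(1-t)k+tl$, where $k<l$ are consecutive members of $c$ and $0<t<1$. For $F\subseteq E$ and $i=1,2$, define
\[
h_i(F):=\max\{b(F):(a,b)\mbox{ is a decomposition of $x$ in }P(M_i)\}.
\]
This number depends on one matroid only. It is the value of a linear program over the intersection of the two generalized polymatroids $P(M_i)$ and $\frac1t(x-(1-t)P(M_i))$, and so it can be computed by submodular flow methods; see~\cite{Schrijver}.

\begin{Theorem}\label{T:sep}
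If $M_1$ and $M_2$ are uncrossed, then $h_1$ and $h_2$ are submodular, and $x\in P^c$ if and only if
\[
h_1(F)+h_2(E\setminus F)\ge l\qquad\mbox{for all }F\subseteq E.
\]
\end{Theorem}

\begin{proof}
Let $(a,b)$ be a decomposition in $P(M_i)$ that maximizes $b(X)+b(Y)$. By \eqref{opt}, $\chi^X+\chi^Y\in\N_i(b)-\N_i(a)$. Lemma~\ref{L:round} with $\theta=0$ and $\theta=1$ shows that $\chi^{X\cup Y}$ and $\chi^{X\cap Y}$ belong to this cone too. Using \eqref{opt} again, we get
\[
h_i(X\cup Y)+h_i(X\cap Y)=b(X)+b(Y)\le h_i(X)+h_i(Y).
\]

Now let $(a,b)$ be a decomposition in $P$ that maximizes $b(E)$. Clearly $b(E)\le h_1(F)+h_2(E\setminus F)$ for all $F$. As in the proof of Theorem~\ref{T:description}(b), there is a set $F$ with $\chi^F\in\N_1(b)-\N_1(a)$ and $\chi^{E\setminus F}\in\N_2(b)-\N_2(a)$. By \eqref{opt}, equality holds for this $F$. Finally, by Lemma~\ref{L:cut}, $x\in P^c$ if and only if $b(E)\ge l$.
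\end{proof}

Thus one minimization of a submodular function decides whether $x\in P^c$. Suppose that it returns a partition $E=F_1\cup F_2$ with $h_1(F_1)+h_2(F_2)<l$. Let $(a_i,b_i)$ attain $h_i(F_i)$. By \eqref{opt}, there are dual solutions $u_i\in\N_i(a_i)$ with $u_i+\chi^{F_i}\in\N_i(b_i)$, and they satisfy
\[
u_ix=(1-t)\varphi_i(u_i)+t\varphi_i(u_i+\chi^{F_i})-t\,h_i(F_i).
\]
For $w=u_1+u_2$, summation gives $wx>\varphi(w)-t(l-\rho(w))$. Since $x\in P$, we also have $wx\le\varphi(w)$ and $wx\le\varphi(w)+\rho(w)-x(E)$. These three inequalities force $k<\rho(w)<l$. So $w$ yields a violated inequality~\eqref{WFS}.

In the presence of crossings the situation is different. By Lemma~\ref{L:normal}, the point $x^*$ of Theorem~\ref{T:universal} or Theorem~\ref{T:matching} lies on the boundary of $P^c$ if and only if $Az=0$ has a nonzero nonnegative solution. Moreover, any supporting inequality at $x^*$ displays such a solution. A method that finds supporting inequalities for these polytopes therefore solves general homogeneous linear feasibility problems.

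\section{Concluding remarks}

For one matroid, forbidding some cardinalities leads only to new inequalities with two different coefficients. For two matroids, small integral weights suffice throughout a class precisely when the class contains no crossing. For graphic matroids and for matchings, the optimization problem remains easy, but forbidding the single cardinality $k+1$ can already create arbitrary pointed rational normal cones.

Two questions remain open. First, the dichotomy concerns classes of matroids. It does not say which individual pairs $M_1,M_2$ admit a description by integral weights, since a special partner may prevent the crossings of $M_1$ from interacting. Second, our construction achieves $l-k=2$ only when some basis of $U$ contains bases of both $S$ and $T$, which happens exactly when $r(S)+r(T)=r(S\cap T)+r(S\cup T)$. We do not know whether, for matroids all of whose crossings violate this equation, the denominators needed in \eqref{WFS} are bounded in terms of $\max_p(c_{p+1}-c_p)$.

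\end{document}
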